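# THE SHAPE OF STOCHASTIC DOMINANCE EFFICIENT SETS UNDER DIVERSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear Programming can tell whether one portfolio is efficient by Second order *Stochastic Dominance* (SSD). This paper studies the set of all efficient portfolios in a finite panel of returns. When short-selling is prohibited, we determine its possible shapes completely: up to piecewise linear homeomorphism, the SSD efficient sets are exactly the *collapsible* polyhedra. Each such shape occurs for an open set of data, and at all orders of dominance at once. At the third and higher orders, the efficient set without short-selling is always compact and contractible. With a risk-free asset and unlimited short-selling, the SSD efficient set of almost every arbitrage-free market is a cone over a topological ball. Finally, without short-selling and at every order above the first, it is NP-hard to decide whether a given security appears in any efficient portfolio, or whether the efficient set is non-convex.

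**Key Words**
Stochastic Dominance, Efficient Set, Diversification, Collapsibility, Computational Complexity

**JEL Classification**: D81, G11, C61, C65

## 1. Introduction

The *Stochastic Dominance* (SD) criteria of the First, Second and Third order (FSD, SSD, TSD) discard the alternatives that a whole class of investors rejects (Hadar and Russell, 1969; Hanoch and Levy, 1969; Whitmore, 1970). What remains is the *efficient set*. In the Mean-Variance model of Markowitz (1959), the efficient portfolios form a broken line that can be traced by an algorithm. Levy (1992) singled out the lack of a comparable method for diversified portfolios as a disadvantage of SD analysis.

Kuosmanen (2001, 2004) went around this problem. He described the set of return vectors that dominate one given portfolio, and obtained a Linear Programming test of its SSD efficiency. Further tests and optimization methods are due to Post (2003), Dentcheva and Ruszczyński (2003), and Fang and Post (2017), among others. Much less is known about the efficient set as a whole. Dybvig and Ross (1982) showed that it is connected but need not be convex, so that an aggregate of efficient portfolios may be inefficient. Arvanitis *et al.* (2019) test whether a subset of the securities suffices for all risk averters. Two basic questions remain: what can the efficient set look like, and can it be found?

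This paper gives three answers for finite return data.

*First*, without short-selling, the SSD efficient sets are exactly the collapsible polyhedra, up to piecewise linear homeomorphism. These are the sets that can be reduced to a point by pushing in one exposed face at a time. They include all trees and all cones over polyhedra. Each of them is the efficient set of all orders simultaneously, in a market where small errors in the data change nothing. At the third and higher orders, we prove the weaker necessary condition that the efficient set is compact and contractible.

*Second*, with a risk-free asset and unlimited short-selling, this variety disappears. In almost every arbitrage-free market with $n$ risky securities, the SSD efficient portfolios with a given positive risk premium form a topological ball of dimension $n-1$. In this case the set is at least homeomorphic to a convex one.

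*Third*, without short-selling and at any order above the first, it is NP-hard even to determine which securities appear in the efficient set. Unless P = NP, the tractability of the SSD test for one portfolio therefore does not extend to the set as a whole.

Several earlier ideas enter the proofs. Ogryczak (2000) wrote SSD efficiency as a multiple criteria problem, and Peleg (1972) studied the contractibility of efficient sets in convex problems. Our Lemma 1 is a dual form of the shelling argument of Bruggesser and Mani (1971). It is close to the theorem of Chen, Frick and Shiu (2019) that open convex sets with a convex union have a collapsible nerve, whose combinatorial converse is false (Jeffs and Novik, 2021). Our converse, which allows a change of triangulation, uses the dominated vertices of Barmak and Minian (2012) and is analogous to the cubical description of collapsible polyhedra by van de Vel (1998). The ball theorem follows the strategy that Dong (2008) used for the bounded cells of a hyperplane arrangement.

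Section 2 gives the definitions. Section 3 characterizes the efficient sets without short-selling, and Section 4 treats short-selling. Section 5 proves the hardness result. Section 6 presents a numerical example, and Section 7 concludes.

## 2. Preliminaries

There are $n$ securities and $m$ equally likely periods, with returns collected in an $m\times n$ matrix $Y$. Except in Section 4, the portfolio weights lie in $\Lambda=\{\lambda\ge0:\sum_i\lambda_i=1\}$. The feasible return vectors form the polytope $J=Y\Lambda$. For an integer $k\ge1$, let

$$S_k(y,z)=\sum_{t:\,y_t\le z}(z-y_t)^{k-1}.$$

Up to a constant factor, this is the distribution function of $y$ integrated $k-1$ times.

**Definition 1:** The *dominating set* of order $k$ of a vector $y$ is
$$\Delta_k(y)=\{y'\in\mathbb R^m: S_k(y',z)\le S_k(y,z)\ \ \forall z\in\mathbb R\}.$$
Its elements *weakly dominate* $y$. Those that are not permutations of $y$ *dominate* $y$.[1]

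**Definition 2:** The *efficient set* $E_k$ consists of the vectors in $J$ that no vector in $J$ dominates at order $k$.

[1] For $k=3$ this is the integral definition of TSD. Cumulating the ranked returns twice gives a different relation, the inverse dominance of Muliere and Scarsini (1989).

Let $L_j(y)$ be the sum of the $j$ smallest elements of $y$, and let $L=(L_1,\dots,L_m)$. Each $L_j$ is concave and piecewise linear (PL). We use four standard facts.

- **(F1)** $\Delta_k(y)\subseteq\Delta_{k+1}(y)$, and hence $E_k\supseteq E_{k+1}$. The set $\Delta_k(y)$ is convex for $k\ge2$.
- **(F2)** If $y'\in\Delta_k(y)$, then $\sum_te^{-ay'_t}\le\sum_te^{-ay_t}$ for all $a>0$. This follows by integrating against $e^{-az}$.
- **(F3)** $y'\in\Delta_2(y)$ if and only if $L(y')\ge L(y)$, if and only if $y'\ge Wy$ for a doubly stochastic matrix $W$ (Kuosmanen, 2001).
- **(F4)** A point of a convex polyhedral set is maximal in the coordinatewise order if and only if it maximizes a linear function with strictly positive coefficients (Isermann, 1974).

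A *complex* is a finite family of polytopes, called cells, that contains the non-empty faces of its cells and in which cells intersect in common faces. A *polyhedron* is the union of the cells of a complex. It is compact but need not be convex.

**Definition 3:** An *elementary collapse* removes a cell together with one of its facets that lies in no other cell. A complex is *collapsible* if such steps reduce it to one vertex. A polyhedron is *collapsible* if it is PL homeomorphic to the union of a collapsible complex.

Collapsible polyhedra are contractible, but the converse fails, as the dunce hat shows (Zeeman, 1964). We need two classical results (Whitehead, 1939; see Hudson, 1969, Ch. II, and Rourke and Sanderson, 1972, Ch. 3). Manifolds may have a boundary.

- **(F5)** A collapsible polyhedron has a collapsible triangulation.
- **(F6)** A collapsible PL manifold is a PL ball. So is a regular neighborhood of a collapsible polyhedron in a PL manifold.

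## 3. SD Efficient Sets without Short-Selling

### *3.1 SSD*

For a polytope $P$, let $P^c$ be the face on which the linear function $c$ is maximal. For a non-empty open convex set $N$ of linear functions, let
$$M(P,N)=\{P^c:c\in N\}.$$
Every face of $P^c$ is obtained by perturbing $c$, so $M(P,N)$ is a complex.

**Lemma 1:** $M(P,N)$ is collapsible.

**Proof:** We use induction on $\dim P$, the case of a point being trivial. Choose $c_0\in N$ with distinct values at the vertices of $P$. We remove the vertices of $M(P,N)$ in increasing order of $c_0$ until only $P^{c_0}$ is left. When the turn of a vertex $v\ne P^{c_0}$ comes, the remaining cells that contain $v$ are those whose lowest vertex is $v$.

Call an edge direction $e$ of $P$ at $v$ *ascending* if $c_0\cdot e>0$, and scale it so that $c_0\cdot e=1$. Let $P_v$ be the convex hull of the ascending directions, so that $\dim P_v<\dim P$. Let $N_v$ consist of the $c\in N$ that are negative on all edge directions at $v$. This set is open and convex, and it is non-empty because $v\in M(P,N)$.

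Suppose that $F=P^c\neq\{v\}$, with $c\in N$, has lowest vertex $v$. Then $c$ vanishes on the edges of $F$ at $v$, which all ascend, and is negative on the other edges at $v$. For small $\tau>0$ we have $c-\tau c_0\in N_v$. This function is maximal over $P_v$ exactly on the convex hull of the edge directions of $F$.

Conversely, let $c\in N_v$ have maximum $-\tau<0$ over $P_v$. The function $(c+\tau c_0)/(1+\tau)$ belongs to $N$. It vanishes on the edge directions in $P_v^c$ and is negative on all other edge directions at $v$. It therefore determines a cell with lowest vertex $v$ and exactly these edges at $v$.

The remaining cells that properly contain $v$ thus correspond, with their inclusions, to the cells of $M(P_v,N_v)$. The latter complex collapses to a vertex. The corresponding collapses leave one edge at $v$, which we remove together with $v$. *Q.E.D.*

**Lemma 2:** Let $J\subset\mathbb R^m$ be a polytope, and let $N$ be a non-empty open convex set of strictly positive vectors. The points that maximize $c\cdot L$ over $J$ for some $c\in N$ form a collapsible polyhedron.

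**Proof:** For an ordering $\pi$ of the periods, let $J_\pi=\{y\in J:y_{\pi(1)}\le\dots\le y_{\pi(m)}\}$. The map $L$ is linear and one-to-one on each $J_\pi$, so $P=\operatorname{conv}L(J)$ is a polytope.

Let $G_c$ be the convex set of maximizers of $c\cdot L$. Since $c>0$, each concave function $L_j$ is affine on $G_c$. Let $\pi$ rank a relative interior point of $G_c$. The function $\sum_{i\le j}y_{\pi(i)}-L_j(y)$ is affine and non-negative on $G_c$ and vanishes at that point. Hence it vanishes on $G_c$, and $G_c$ is a face of $J_\pi$. It follows that $L(G_c)=P^c$.

If $y\in G_c$, $y'\in J$ and $L(y')=L(y)$, then $y'\in G_c$, and so $y'=y$. Thus $L$ is a PL homeomorphism from $\bigcup_{c\in N}G_c$ onto the union of $M(P,N)$. Lemma 1 applies. *Q.E.D.*

**Theorem 1:** Without short-selling, $E_2$ is a collapsible polyhedron.

**Proof:** Apply (F3) and (F4) to the convex polyhedral set $\{z:z\le L(y)\text{ for some }y\in J\}$. A vector is efficient if and only if it maximizes $c\cdot L$ over $J$ for some $c>0$. Now use Lemma 2. *Q.E.D.*

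### *3.2 TSD and the higher orders*

For $k\ge3$ the dominating sets are in general curved, and even the closedness of $E_k$ needs proof. The key is that a trade which improves one portfolio, when scaled down, improves all nearby portfolios.

**Lemma 3:** Let $k\ge3$, $y+d\in\Delta_k(y)$ and $0<\tau<1$. Then $\tilde y+\tau d\in\Delta_k(\tilde y)$ for all $\tilde y$ sufficiently close to $y$.

**Proof:** Assume $d\neq0$. Periods with $d_t=0$ cancel from all comparisons, so we delete them. Let $z_0=\min_ty_t$. The dominance condition at $z_0$ gives $y_t+d_t\ge z_0$ for all $t$, and hence $y_t+\tau d_t>z_0$. Choose $z_1$ strictly between $z_0$ and $\min_t(y_t+\tau d_t)$. For $\tilde y$ near $y$ and $z\le z_1$, we have $S_k(\tilde y+\tau d,z)=0$.

For large $z$, the difference $S_k(\tilde y,z)-S_k(\tilde y+\tau d,z)$ is the polynomial
$$(k-1)\tau\Big(\sum_td_t\Big)z^{k-2}+\binom{k-1}{2}\big(\|\tilde y\|_2^2-\|\tilde y+\tau d\|_2^2\big)z^{k-3}+\cdots$$
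Taking $\tilde y=y$ and $\tau=1$ shows that either $\sum_td_t>0$, or $\sum_td_t=0$ and $\|y+d\|_2\le\|y\|_2$. In the second case $\|y+\tau d\|_2<\|y\|_2$. In both cases there is a $z_2$ such that the difference is positive for all $z\ge z_2$ and all $\tilde y$ near $y$.

For $z\in[z_1,z_2]$, the function $s\mapsto S_k(y+sd,z)$ is convex, and strictly convex near $s=0$. Hence $S_k(y+\tau d,z)<S_k(y,z)$. By compactness of the interval, this inequality persists for $\tilde y$ near $y$. *Q.E.D.*

**Theorem 2:** Without short-selling and for $k\ge3$, there is a continuous map $\rho:J\to E_k$ such that $\rho(y)\in\Delta_k(y)$ for all $y$, and $\rho(y)=y$ on $E_k$. In particular, $E_k$ is compact and contractible.

**Proof:** The correspondence $\Phi(y)=J\cap\Delta_k(y)$ has a closed graph and non-empty compact convex values. Let $y+d\in\Phi(y)$ and $0<\tau<1$. A linear constraint of $J$ that is active at $y$ is not tightened by the direction $d$. One that is slack at $y$ is also slack at $y+\tau d$. Hence $\tilde y+\tau d\in J$ for all $\tilde y\in J$ near $y$. By Lemma 3, this point lies in $\Phi(\tilde y)$. Since $\tau$ can be close to 1, $\Phi$ is lower hemicontinuous.

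Let $\rho(y)$ be the unique minimizer of $\sum_te^{-y'_t}$ over $y'\in\Phi(y)$. It is continuous by Berge's maximum theorem. By (F2), a feasible vector that weakly dominates $\rho(y)$ is another minimizer, so $\rho(y)$ is efficient. If $y$ is efficient, then $\rho(y)$ is a permutation of $y$, and uniqueness gives $\rho(y)=y$. Thus $E_k$ is a retract of the compact convex set $J$. *Q.E.D.*

### *3.3 Markets with a prescribed efficient set*

We now prove the converse of Theorem 1. A simplicial complex $\Gamma$ whose vertices are the securities is identified with the set $|\Gamma|\subseteq\Lambda$ of weight vectors whose support is a face of $\Gamma$. For $c\in\mathbb R^n$, write $\arg\max c$ for the set of indices of its largest coordinates. One may read $c$ as an investor's marginal valuation of the securities.

**Definition 4:** $\Gamma$ is *admissible* if $\Gamma=\{\arg\max c:c\in N\}$ for some open convex set $N\subseteq\mathbb R^n$.

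The next lemma adds a security $v$ that is a close substitute for an existing security $a$.

**Lemma 4:** Let $v$ and $a$ be distinct vertices of $\Gamma$, and suppose that every maximal face containing $v$ contains $a$. If the complex $\Gamma'$ of the faces not containing $v$ is admissible, then so is $\Gamma$.

**Proof:** Let $N'$ represent $\Gamma'$. For each $F\in\Gamma'$, choose $c^F\in N'$ with $\arg\max c^F=F$. We extend these vectors to the coordinate $v$ in two ways:

1. by the value $c^F_a-1$, for every $F$;
2. by the value $c^F_a$, for every $F$ with $a\in F$ and $F\cup\{v\}\in\Gamma$.

Let $C$ be the convex hull of all the extended vectors. Every face of $\Gamma$ is contained in the $\arg\max$ of one of them.

Let $c\in C$. If a vector of the first kind has positive weight in $c$, then $c_v<c_a$. The other coordinates of $c$ form a point of $N'$, so $\arg\max c\in\Gamma'$. Otherwise all vectors with positive weight are maximal at $a$. Then $\arg\max c$ is the intersection of their sets $F\cup\{v\}$, which is a face of $\Gamma$.

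Let $N$ be a small open convex neighborhood of $C$. By compactness, the $\arg\max$ of any point of $N$ is contained in that of a point of $C$. Every non-empty subset of the $\arg\max$ of a point of $C$ is obtained by a small perturbation. So $N$ represents $\Gamma$. *Q.E.D.*

**Lemma 5:** Every collapsible polyhedron is PL homeomorphic to $|\Gamma|$ for an admissible $\Gamma$.

**Proof:** By (F5), a triangulation of the polyhedron can be built from a vertex by reversing elementary collapses. At each stage $\Sigma$ we construct an admissible $\Gamma$ and a PL homeomorphism $h:|\Sigma|\to|\Gamma|$ that maps each simplex onto a subcomplex. This is trivial for a vertex.

Suppose that the next step adds a simplex $\tau$ and its facet $\sigma$. The ball $D=\tau\cap|\Sigma|$ is the union of the other facets of $\tau$. There is a PL homeomorphism $\tau\to D\times[0,1]$ that sends $x\in D$ to $(x,0)$ and maps $\sigma$ onto $(D\times\{1\})\cup(\partial D\times[0,1])$.

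Let $H$ be the subcomplex $h(D)$. Add to $\Gamma$ a new vertex $v_F$ for each face $F$ of $H$, together with the simplices
$$F_0\cup\{v_{F_0},v_{F_1},\dots,v_{F_r}\},\qquad F_0\subsetneq F_1\subsetneq\dots\subsetneq F_r\ \text{ in }H,$$
and their faces. These simplices form the usual triangulation of $|H|\times[0,1]$, with $H$ at the bottom and its barycentric subdivision at the top. The prism over any subcomplex of $H$ is a subcomplex. Hence $h$ extends over $\tau$ and maps both $\tau$ and $\sigma$ onto subcomplexes.

To check admissibility, add the vertices $v_F$ one at a time in order of decreasing $\dim F$. When $v_F$ is added, every maximal face that contains it also contains $F$. Lemma 4 applies with any $a\in F$. *Q.E.D.*

It remains to turn valuations into returns. We place groups of periods on different scales, so that each group is decisive for one investor with exponential utility.

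Consider *blocks* $b=1,\dots,B$, each consisting of one or two vectors $g\in[-1,1]^n$. Fix $\kappa\ge1$, $\theta>0$ and $R\ge1+4e^{3\kappa}/\theta$. For each vector $g$ of block $b$, create one period in which the portfolio $\lambda\in\Lambda$ returns

(1) $$R^b(2+g\cdot\lambda).$$

Let $\bar g^b(\lambda)$ be the average of the vectors of block $b$ with weights proportional to $e^{-\kappa g\cdot\lambda}$.

**Lemma 6:** In the market (1), suppose that $Y(\lambda+d)$ weakly dominates $Y\lambda$ at some order, where $\lambda,\lambda+d\in\Lambda$. Then
$$\bar g^b(\lambda)\cdot d\ge-\theta\|d\|_1\quad\text{for every block }b.$$

**Proof:** Put $y=Y\lambda$ and $a=\kappa R^{-b}$. By (F2) and convexity, $\sum_te^{-ay_t}(Yd)_t\ge0$. After division by $R^b$, a period of block $b+i$ contributes $g\cdot d$ with the weight
$$R^i\exp\big(-\kappa R^i(2+g\cdot\lambda)\big).$$
For $i\ne0$ this weight is at most $R^{-|i|}$, since $se^{-s}\le1/s$ for $s>0$. The periods outside block $b$ thus have total weight at most $4/(R-1)\le\theta e^{-3\kappa}$. Those inside have total weight at least $e^{-3\kappa}$. Since $|g\cdot d|\le\|d\|_1$, the claim follows. *Q.E.D.*

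**Theorem 3:** Let $X$ be a collapsible polyhedron. There are $m$, $n$, a set $|\Gamma|\subseteq\Lambda$ PL homeomorphic to $X$, and a non-empty open set of $m\times n$ matrices $Y$ for which $\lambda\mapsto Y\lambda$ is one-to-one on $\Lambda$ and
$$E_k=Y|\Gamma|\quad\text{for all }k\ge1.$$

**Proof:** Take $\Gamma$ from Lemma 5, represented by $N$. For each face $F$, choose $c^F\in N$ with $\arg\max c^F=F$. For small $\delta>0$, the cubes $c^F+[-\delta,\delta]^n$ lie in $N$. After rescaling, we may assume that they also lie in $(-1,1)^n$.

List the corners of these cubes. Let $g^1,\dots,g^B$ be any points of $N\cap(-1,1)^n$ whose coordinates differ from those of the respective corners by less than $\delta/2$. Use them as single-vector blocks in (1), with $\kappa=1$ and $\theta=\delta/4$. The resulting matrices form an open set.

Suppose $\lambda\notin|\Gamma|$. Every convex combination of the $g^b$ lies in $N$, so $\lambda$ maximizes none of them over $\Lambda$. By (F4), some portfolio returns at least as much in every period and more in one. Thus $Y\lambda$ is inefficient at every order.

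Suppose that $\lambda$ has support $F\in\Gamma$, and let $\lambda+d\in\Lambda$ with $d\ne0$. Then $c^F\cdot d\le0$. Some corner $c$ of the cube around $c^F$ has $c\cdot d\le-\delta\|d\|_1$, so some $g^b$ has $g^b\cdot d\le-\delta\|d\|_1/2$. By Lemma 6, $Y(\lambda+d)$ does not weakly dominate $Y\lambda$ at any order.

Finally, if $d\ne0$ is any difference of two weight vectors, the same argument applies to $d$ or to $-d$. It gives $g^b\cdot d\ne0$ for some $b$, and hence $Yd\ne0$. *Q.E.D.*

**Corollary 1:** A polyhedron is PL homeomorphic to the SSD efficient set of a market without short-selling if and only if it is collapsible.

**Corollary 2:** Fix $k\ge2$. A polyhedron $X$ is contractible if and only if, for some $q$, the product $X\times[0,1]^q$ is homeomorphic to the order $k$ efficient set of a market without short-selling.

The second corollary follows from Theorems 1 to 3 and the theorem of Dierker (1968) that the product of a contractible polyhedron with a cube of high enough dimension is collapsible.

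Thus the dunce hat is never an SSD efficient set, although it has no holes. On the other hand, the cone over any polyhedron is collapsible. An efficient set can therefore branch in an arbitrary polyhedral pattern around one portfolio.

## 4. SD Efficient Sets with Short-Selling

Now let there be a risk-free asset and no restriction on short-selling. Let $Y$ contain the *excess* returns of $n$ risky securities, with $1\le n<m$ and $\operatorname{rank}Y=n$. The feasible set $J$ is the column space of $Y$. We assume that there is no arbitrage, that is, $J\cap\mathbb R^m_+=\{0\}$.

The zero vector is then efficient, and it dominates every other vector with a non-positive mean. Hence $E_2$ is the cone generated by
$$E^*=\Big\{y\in E_2:\sum_ty_t=1\Big\}.$$
The Mean-Variance counterpart of $E^*$ is a single point, the tangency portfolio.

For a partition $\Pi$ of the periods, let $V_\Pi$ be the space of vectors that are constant on each class of $\Pi$.

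**Definition 5:** The market is in *general position* if, for every $\Pi$, each of the spaces $J$ and $J^\perp$ either meets $V_\Pi$ only at 0 or spans $\mathbb R^m$ together with $V_\Pi$.

These finitely many rank conditions hold for all $Y$ outside a closed set of measure zero. For the partition with one class, they imply that the mean does not vanish identically on $J$.

We first need a lemma on arrangements. Finitely many hyperplanes through the origin divide a vector space into relatively open cones, which we call *faces*. The full-dimensional faces are the *chambers*.

**Lemma 7:** Consider an arrangement in a space $U$ of dimension $j$ whose hyperplanes have intersection $\{0\}$. Let $K$ be a non-empty open convex cone, and let $C(K)$ be the union of the closures of the chambers that meet $K$. Then $C(K)$ is a PL manifold of dimension $j$.

**Proof:** We use induction on $j$. If $0\in K$, which includes the case $j=0$, then $C(K)=U$. Assume $0\notin K$.

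Let $\tau\ne\{0\}$ be a face contained in $C(K)$. The hyperplanes containing $\tau$ form an arrangement of the same kind in $U/\operatorname{span}\tau$. Intersect $K$ with all open half-spaces of the original arrangement that contain $\tau$, and let $K_\tau$ be the image of the result in this quotient. It is a non-empty open convex cone. Near a point of $\tau$, the set $C(K)$ is the preimage of $C(K_\tau)$. By induction, $C(K)$ is a PL manifold away from the origin.

Moreover, $\tau$ lies in the interior of $C(K)$ if and only if it meets $K$. If it meets $K$, so do all adjacent chambers, because $K$ is open. If it does not, then $0\notin K_\tau$, and some linear function $f$ is negative on $K_\tau$. Write $f$ as a combination of independent linear functions that define hyperplanes of the quotient arrangement. A chamber on which every term is non-negative misses $K_\tau$.

Let $Z$ be the zonotope, centered at the origin, whose normal fan is the arrangement. Let $\Sigma$ be the intersection of $C(K)$ with the boundary of the polar polytope of $Z$. Then $C(K)$ is the cone over $\Sigma$, and $\Sigma$ is a compact PL manifold. By the previous paragraph, its interior cells correspond to the cells of $M(Z,K)$, with inclusions reversed.

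In the barycentric subdivision of $\Sigma$, the barycenters of the interior cells therefore span a copy of the barycentric subdivision of $M(Z,K)$. This copy is a collapsible polyhedron by Lemma 1. It is the simplicial complement of the boundary of $\Sigma$, so removing a collar of the boundary leaves a regular neighborhood of it. By (F6), $\Sigma$ is a PL ball. Hence $C(K)$ is a PL manifold at the origin as well. *Q.E.D.*

**Theorem 4:** In an arbitrage-free market in general position, with a risk-free asset and unlimited short-selling, $E^*$ is a PL ball of dimension $n-1$.

**Proof:** *Step 1: $E^*$ is collapsible.* Let $A=\{y\in J:\sum_ty_t=1\}$. On $A$ we have $L_m=1$ and $L_j\le1$, while $L_1(y)\to-\infty$ as $\|y\|\to\infty$. For $c>0$, the maximum
$$V(c)=\max_{y\in A}\sum_{j<m}c_jL_j(y)$$
is therefore attained on a bounded set. The function $V$ is convex, so $N=\{c>0:V(c)<0\}$ is open and convex. Absence of arbitrage gives $\max_AL_1<0$, so $N$ is non-empty.

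By (F3) and (F4), a point $y\in A$ is efficient if and only if it maximizes $c\cdot L$ over $J$ for some $c>0$. The map $L$ is positively homogeneous, and $L\le0$ on vectors with a non-positive mean. The condition thus says that $y$ maximizes $c\cdot L$ over $A$ with the value zero, which means $c_m=-V(c)$. Since $c_m$ does not affect the maximizers over $A$, the set $E^*$ is the union of these maximizers for $c\in N$.

As in the proof of Lemma 2, each set of maximizers is a face of one of the finitely many sets $A_\pi$. Being bounded, they all lie in one polytope contained in $A$. Lemma 2 applies to that polytope.

*Step 2: state prices.* We use the following criterion (cf. Dybvig and Ross, 1982). A vector $y\in J$ is efficient if and only if some $p$ satisfies

(2) $$p\in J^\perp,\qquad p>0,\qquad y_s<y_t\ \Rightarrow\ p_s>p_t.$$

Indeed, if $y$ maximizes $c\cdot L$ over $J$, then some supergradient of $c\cdot L$ at $y$ lies in $J^\perp$. It is an average of vectors that assign the strictly decreasing weights $c_j+\dots+c_m$ to the periods in an order that ranks $y$. So it satisfies (2).

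Conversely, (2) implies $p\cdot\tilde y>p\cdot y$ for every permutation $\tilde y\ne y$ of $y$. If $y'\in J$ and $y'\ge Wy$ with $W$ doubly stochastic, then
$$0=p\cdot y'\ge p\cdot Wy\ge p\cdot y=0.$$
This forces $y'=Wy=y$.

*Step 3: $E^*$ is a manifold.* Fix $y\in E^*$. Let $\Pi$ be the partition of the periods by the value of $y$, and let $\varphi$ be the quotient map onto $U=\mathbb R^m/V_\Pi$. The equations $u_s=u_t$, for $s\ne t$ in a common class, define an arrangement in $U$ with intersection $\{0\}$. Since $0\ne y\in J\cap V_\Pi$, general position gives $\varphi(J)=U$. As $\varphi(y)=0$, also $\varphi(A)=U$.

Let $Q$ be the set of solutions of (2). It is convex and open in $J^\perp$. By Step 2, a point $\tilde y\in A$ near $y$ is efficient if and only if some $p\in Q$ satisfies the implication in (2) for $\tilde y$ within each class of $\Pi$.

Apply general position to $J^\perp$ and the partition of the periods by the value of $p$. It shows that a small change of $p$ within $Q$ can break its ties in any prescribed order. Thus every chamber whose closure meets $\varphi(-Q)$ itself meets $\varphi(-Q)$. It follows that $\tilde y$ is efficient exactly when $\varphi(\tilde y)$ lies in the closure of such a chamber.

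Choose one point of $\varphi(-Q)$ in each of these chambers. Let $K$ be the open cone generated by a small open convex neighborhood of the convex hull of the chosen points. A chamber that meets $K$ has a closure that meets this hull, and the hull lies in $\varphi(-Q)$. So $K$ and $\varphi(-Q)$ meet the same chambers.

Near $y$, the set $E^*$ is therefore the preimage of $C(K)$ under the affine surjection $A\to U$. By Lemma 7, $E^*$ is a PL manifold of dimension $n-1$. Step 1 and (F6) complete the proof. *Q.E.D.*

## 5. Finding the Efficient Set

We return to markets without short-selling. The returns are now rational numbers written in binary, and both $m$ and $n$ are part of the input.

**Theorem 5:** Fix $k\ge2$ and a rational $\varepsilon\in(0,1)$. For markets with a designated security 0, it is NP-hard to distinguish between the following cases:

(i) $E_k$ consists exactly of the portfolios that do not contain security 0.

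(ii) $E_k$ is not convex, and it contains a portfolio with weight at least $1-\varepsilon$ on security 0.

**Proof:** Consider a graph with $q$ vertices, none isolated, and an integer $r$ with $1\le r\le q$. Deciding whether there is an independent set of $r$ vertices is NP-complete (Karp, 1972). Put
$$\alpha=\frac{\varepsilon}{2q},\qquad\theta=\frac{\alpha}{100q^2},\qquad\kappa=\Big\lceil\frac{2}{\alpha\theta}\Big\rceil,\qquad R=\Big\lceil1+\frac{4\cdot27^\kappa}{\theta}\Big\rceil.$$

Besides security 0, introduce two securities $v$ and $v^*$ for each vertex $v$. Writing $w\sim v$ for adjacency, define
$$a_v(\lambda)=\lambda_v-2\sum_{w\sim v}\lambda_w-\alpha\lambda_0,\qquad \ell_v(\lambda)=\alpha\big(r-\tfrac12\big)\lambda_{v^*}.$$
We identify linear functions with their coefficient vectors, and form the market (1) with four blocks for each vertex:
$$\{\lambda_v\},\qquad\{-\lambda_v\},\qquad\{\lambda_{v^*}\},\qquad\big\{\tfrac12(\ell_v+a_v),\ \tfrac12(\ell_v-a_v)\big\}.$$
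The data have polynomial length, and the return vector determines the weights.

Suppose that a portfolio is weakly dominated by a different one. Let $d$ be the change in the weights, rescaled so that $\|d\|_1=1$. Lemma 6 gives

(3) $$|d_v|\le\theta\quad\text{and}\quad d_{v^*}\ge-\theta\quad\text{for every vertex }v.$$

*Step 1: portfolios with $\lambda_0=0$ are efficient.* Here $d_0\ge0$. By (3), the negative coordinates of $d$ have total size at most $2q\theta<1/2$. This contradicts $\sum_id_i=0$ and $\|d\|_1=1$.

*Step 2: a condition for inefficiency.* Let $\lambda_0>0$ and $I=\{v:a_v(\lambda)\ge0\}$. The set $I$ is independent, since adjacent members would satisfy both $\lambda_v>2\lambda_w$ and $\lambda_w>2\lambda_v$.

Suppose $|I|<r$. Move a small weight $\tau$ from security 0 in equal shares to the securities $v^*$ with $v\in I$, or to any one $v^*$ if $I$ is empty. Every $a_v$ rises by $\alpha\tau$. For $v\notin I$ this lowers $|a_v|$. For $v\in I$, the value $\ell_v$ rises by at least $\alpha\tau$.

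Thus neither the minimum nor the sum of the returns falls in any block. By (F3), the new returns weakly dominate the old ones by SSD within each block. Since $S_2$ is additive over blocks and the mean rises strictly, $\lambda$ is SSD inefficient. By (F1), it is inefficient at order $k$.

If the graph has no independent set of size $r$, Steps 1 and 2 give case (i).

*Step 3: an efficient portfolio that contains security 0.* Let $I$ be an independent set of size $r$. Put $\lambda_0=1/(1+2\alpha r)$ and $\lambda_v=2\alpha\lambda_0$ for $v\in I$, with all other weights zero. Then $\lambda_0\ge1-\varepsilon$, and $a_v(\lambda)\ge\alpha/2$ for $v\in I$.

For $v\in I$, the average vector of the two-period block is $\frac12(\ell_v-a_v)+\omega a_v$, where $0\le\omega\le e^{-\kappa\alpha/2}\le\theta$. Suppose that $d$ is a direction as in (3). Since $|a_v(d)|\le2$, Lemma 6 gives

(4) $$\ell_v(d)\ge a_v(d)-6\theta\quad\text{for }v\in I.$$

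All $d_{v^*}$ are non-negative, because $\lambda_{v^*}=0$. Let $\tau$ be their sum. By (3), $|d_0+\tau|\le q\theta$. Hence $1\le2\tau+2q\theta$, so that $\tau\ge1/4$. Also $a_v(d)\ge\alpha\tau-3q\theta$. Summing (4) over $I$ yields
$$\alpha\big(r-\tfrac12\big)\tau\ge r\alpha\tau-9q^2\theta.$$
Thus $\alpha/8\le9q^2\theta=9\alpha/100$, a contradiction. The portfolio is efficient.

*Step 4: non-convexity.* The portfolio with weight $1/q$ on every security $v$ is efficient by Step 1. It has $a_v<0$ for all $v$, since no vertex is isolated. Mix it with a small amount of the portfolio of Step 3. The mixture has $\lambda_0>0$ and all $a_v<0$, so it is inefficient by Step 2. This gives case (ii). *Q.E.D.*

**Corollary 3:** Fix $k\ge2$ and prohibit short-selling. Unless P = NP, none of the following can be decided in polynomial time:

- whether a given security appears in some efficient portfolio;
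- whether the efficient set is convex;
- whether the other securities *span* the market, in the sense that every portfolio is weakly dominated by one that omits the given security.

For the last item, note that every portfolio is weakly dominated by an efficient one, while the portfolio of Step 3 is weakly dominated only by itself.

**Corollary 4:** Unless P = NP, no algorithm lists polytopes whose union is $E_2$, for all markets without short-selling, in time polynomial in the size of the data and of the shortest such list.

Indeed, in case (i) the shortest list is a single simplex. We could run the algorithm for the corresponding time. If it has not stopped, we are in case (ii). If it has, we check whether any listed polytope contains a portfolio with $\lambda_0>0$.

## 6. Illustrative Example

Table 1 gives a market with four securities and three periods, without short-selling.

**Table 1: A market with a branching efficient set**

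| Security | Returns | $(L_1,L_2,L_3)$ | Difference in $L$ from O |
|---|---|---|---|
| O | (2, 8, 16) | (2, 10, 26) | (0, 0, 0) |
| A | (3, 5, 16) | (3, 8, 24) | (1, −2, −2) |
| B | (0, 11, 13) | (0, 11, 24) | (−2, 1, −2) |
| C | (0, 8, 19) | (0, 8, 27) | (−2, −2, 1) |

All securities rank the periods in the same order, so $L$ is linear in the weights. For $c=(4,1,1)$, the function $c\cdot L$ is maximal on the segment OA, which is therefore SSD efficient. Permuting $c$ gives the segments OB and OC. A portfolio that holds two of A, B and C is improved by exchanging equal amounts of both for O.

The SSD efficient set thus consists of three segments that meet at O. It is collapsible but is not a ball. If three equally wealthy investors hold A, B and C, their aggregate portfolio returns (1, 8, 16), which O dominates even by FSD.

The restriction to $k\ge2$ in Theorems 1 and 2 is necessary. Take two securities with returns (0, 4) and (3, 2), and let $\mu$ be the weight of the second. Comparing the ranked elements of $(3\mu,\,4-2\mu)$ shows that the FSD efficient weights are $[0,\frac12)\cup[\frac45,1]$. This set is neither closed nor connected.

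## 7. Concluding remarks

Without short-selling, collapsibility is the only restriction on the PL type of the SSD efficient set. Every collapsible shape can survive all higher order restrictions on preferences, as well as small changes in the data. With a risk-free asset and unlimited short-selling, almost every arbitrage-free market has an SSD efficient set that is a cone over a ball. The hardness theorem supports the practice of testing portfolios one at a time: without short-selling, even confirming that the efficient set is one given simplex is intractable unless P = NP.

Our constructions describe the worst case. They use many securities and returns on widely different scales, and they do not rule out fast methods for few securities or for special return structures.

Three questions remain open. For $k\ge3$ we have proved contractibility but not collapsibility, so the classification at these orders is complete only up to a product with a cube. Theorem 4 covers neither exceptional data nor the higher orders. Finally, the last example shows that the FSD efficient sets require a different description.

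## References

Arvanitis, S., M. Hallam, T. Post, and N. Topaloglou (2019): Stochastic Spanning, *Journal of Business and Economic Statistics* 37, 573-585

Barmak, J.A., and E.G. Minian (2012): Strong Homotopy Types, Nerves and Collapses, *Discrete and Computational Geometry* 47, 301-328

Bruggesser, H., and P. Mani (1971): Shellable Decompositions of Cells and Spheres, *Mathematica Scandinavica* 29, 197-205

Chen, A., F. Frick, and A. Shiu (2019): Neural Codes, Decidability, and a New Local Obstruction to Convexity, *SIAM Journal on Applied Algebra and Geometry* 3, 44-66

Dentcheva, D., and A. Ruszczyński (2003): Optimization with Stochastic Dominance Constraints, *SIAM Journal on Optimization* 14, 548-566

Dierker, P. (1968): Note on Collapsing K × I where K is a Contractible Polyhedron, *Proceedings of the American Mathematical Society* 19, 425-428

Dong, X. (2008): The Bounded Complex of a Uniform Affine Oriented Matroid is a Ball, *Journal of Combinatorial Theory, Series A* 115, 651-661

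Dybvig, P.H., and S.A. Ross (1982): Portfolio Efficient Sets, *Econometrica* 50, 1525-1546

Fang, Y., and T. Post (2017): Higher-Degree Stochastic Dominance Optimality and Efficiency, *European Journal of Operational Research* 261, 984-993

Hadar, J., and W.R. Russell (1969): Rules for Ordering Uncertain Prospects, *American Economic Review* 59, 25-34

Hanoch, G., and H. Levy (1969): The Efficiency Analysis of Choices Involving Risk, *Review of Economic Studies* 36, 335-346

Hudson, J.F.P. (1969): *Piecewise Linear Topology*, W.A. Benjamin, New York

Isermann, H. (1974): Proper Efficiency and the Linear Vector Maximum Problem, *Operations Research* 22, 189-191

Jeffs, R.A., and I. Novik (2021): Convex Union Representability and Convex Codes, *International Mathematics Research Notices* 2021, 7132-7158

Karp, R.M. (1972): Reducibility among Combinatorial Problems, pp. 85-103 in R.E. Miller and J.W. Thatcher (Eds.): *Complexity of Computer Computations*, Plenum Press, New York

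Kuosmanen, T. (2001): Stochastic Dominance Efficiency Tests under Diversification, Working Paper W-283, Helsinki School of Economics and Business Administration

Kuosmanen, T. (2004): Efficient Diversification According to Stochastic Dominance Criteria, *Management Science* 50, 1390-1406

Levy, H. (1992): Stochastic Dominance and Expected Utility: Survey and Analysis, *Management Science* 38, 555-593

Markowitz, H.M. (1959): *Portfolio Selection*, John Wiley & Sons, New York

Muliere, P., and M. Scarsini (1989): A Note on Stochastic Dominance and Inequality Measures, *Journal of Economic Theory* 49, 314-323

Ogryczak, W. (2000): Multiple Criteria Linear Programming Model for Portfolio Selection, *Annals of Operations Research* 97, 143-162

Peleg, B. (1972): Topological Properties of the Efficient Point Set, *Proceedings of the American Mathematical Society* 35, 531-536

Post, T. (2003): Empirical Tests for Stochastic Dominance Efficiency, *Journal of Finance* 58, 1905-1931

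Rourke, C.P., and B.J. Sanderson (1972): *Introduction to Piecewise-Linear Topology*, Springer Verlag, Berlin

van de Vel, M. (1998): Collapsible Polyhedra and Median Spaces, *Proceedings of the American Mathematical Society* 126,2811-2818

Whitehead, J.H.C. (1939): Simplicial Spaces, Nuclei and m-Groups, *Proceedings of the London Mathematical Society* 45, 243-327

Whitmore, G.A. (1970): Third-Degree Stochastic Dominance, *American Economic Review* 60, 457-459

Zeeman, E.C. (1964): On the Dunce Hat, *Topology* 2, 341-358
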